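# SHARPNESS OF THE HAMILTONIAN MULTIPLIER ESTIMATE FOR PERTURBED DIFFERENTIAL INCLUSIONS AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhu used Hamiltonian multipliers to bound the G-subdifferential of the value function of a differential inclusion problem with nonadditive $L^1$ perturbations. We determine how far the adjoint inclusion in this bound can be sharpened, for free endpoint problems with Lipschitz, compact convex valued dynamics. Consider pointwise adjoint inclusions that treat unused coordinates and smooth drifts in the classical way. The bound holds for exactly those that contain Clarke's fully convexified Hamiltonian inclusion, taken jointly in state, costate and parameter. For inclusions with closed convex sections the same is true when only the initial state is perturbed. An explicit example shows that extended Euler–Lagrange multipliers can miss even the directional derivatives of the value function. It disproves a conjecture of Pang and yields a partially calm bilevel problem with no normal Euler–Lagrange multiplier.

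**Key words:** value function, differential inclusion, Hamiltonian inclusion, Euler–Lagrange inclusion, minimality, bilevel dynamic problems.

**AMS subject classification:** 49K40, 49K21, 49J52.

## 1 Introduction

Multipliers in optimal control serve two purposes: they express necessary conditions, and they bound the subgradients of the value function. For differential inclusions both purposes were served by Clarke's Hamiltonian inclusion. Bounds were obtained for finite dimensional perturbations in [7, 10], for additive $L^2$ perturbations by Loewen [14], and for nonadditive $L^1$ perturbations by Ye and Zhu [21]. As a necessary condition, the Hamiltonian inclusion has since been superseded by the extended Euler–Lagrange inclusion [8, 13, 15, 17], which implies it for convex valued dynamics [19]. One would expect the bounds to improve in the same way. Pang [18, Conjecture 5.1] conjectured such an improvement for the coderivative of the reachable map.

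We show that they do not improve, for the Euler–Lagrange inclusion or for any other pointwise adjoint inclusion obeying one elementary calculus rule. Suppose such an inclusion omits a single element of the generalized gradient of a single Hamiltonian. From that Hamiltonian we build an autonomous problem, with linear cost and a unique solution, whose value function has a subgradient that the inclusion misses. It follows that the two partial generalized gradients in [21] can be replaced by the joint one, and that among these inclusions nothing further can be removed.

The closest positive results known to us are those of Bettiol, Frankowska and Vinter [1] and of Cannarsa, Frankowska and Scarinci [5]. The first shows that some costate satisfying refined necessary conditions is a subgradient, whereas we ask whether every subgradient comes from a costate. The second treats limiting gradients under additional regularity of the Hamiltonian. Our theorem resembles Ioffe's minimality theorem for the approximate subdifferential [11], but it assumes no semicontinuity. This is essential, since the Euler–Lagrange inclusion has a closed graph and can still be smaller than Clarke's. The proof uses rapid switching, the classical device that also convexifies limiting subdifferentials of integral functionals [6].

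Section 2 states the results and §3 gives the explicit examples. The tools are collected in §4 and the lower bounds are proved in §5. The matching upper bound, which uses standard methods, is proved in the Appendix.

## 2 Statement of the problem and the main results

For $\beta\in L^1([0,1],R^m)$ consider

$$P(\beta)\qquad \text{minimize } g(x(1))\quad\text{subject to}\quad \dot x(s)\in F(s,x(s),\beta(s))\ \text{ a.e.},\quad x(0)=x^0 .$$

Throughout we make the first four assumptions of [21].

(H1) $g:R^n\to R$ is Lipschitz.

(H2) $F$ is Lebesgue × Borel measurable, and its values are nonempty compact convex subsets of $R^n$.

(H3) $F(s,\cdot,\cdot)$ is Lipschitz, with a constant independent of $s$.

(H4) For each $\beta\in L^1$, the sets $F(s,x,\beta(s))$ are integrably bounded, uniformly in $x$.

Let $V(\beta)$ be the value of $P(\beta)$ and $\Sigma_\beta$ its solution set. When there is no parameter ($m=0$) we regard the value as a function $U(x^0)$ of the initial state. Solutions exist, and $V$ and $U$ are Lipschitz by Filippov's theorem (see [21, §4.2 and §5]). We write $\partial$ for Clarke's generalized gradient and $\partial_G$ for Ioffe's G-subdifferential.

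A *velocity map* is a Lipschitz multifunction $\Gamma$ from $R^n\times R^m$ to the nonempty compact convex subsets of $R^n$, with $\Gamma(\cdot,0)$ bounded. Its Hamiltonian is

$$H_\Gamma(\zeta)=\max\{\langle p,v\rangle: v\in\Gamma(x,\beta)\},\qquad \zeta=(x,p,\beta).$$

A *smooth extension* of $\Gamma$ is a velocity map of the form

$$\hat\Gamma(X,\beta,\gamma)=\{0\}\times\Gamma(\xi,\beta)\times\{0\}+\varphi(X)+E\gamma .$$

Here $X=(\xi,y,w)\in R^n\times R^n\times R^j=R^N$, $\varphi\in C_c^\infty(R^N,R^N)$, and $E$ is a matrix. The new parameter $\gamma$ may be absent.

Let $\mathcal C$ be a class of velocity maps closed under smooth extension. One example is the class of all velocity maps. Another is the class of those in which the parameter enters additively. A third is given by hypothesis (H5) of [21], which requires $\partial_{x,p}H_\Gamma$ and $\partial_\beta H_\Gamma$ to be upper semicontinuous in $\zeta$. A problem is *in* $\mathcal C$ if $F_s:=F(s,\cdot,\cdot)\in\mathcal C$ for almost all $s$.

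**Definition 2.1** An *adjoint rule* $D$ on $\mathcal C$ assigns to each $\Gamma\in\mathcal C$ and each $\zeta$ a set $D\Gamma(\zeta)\subset R^n\times R^n\times R^m$, subject to the following condition.

(E) If $\hat\Gamma$ is a smooth extension of $\Gamma$ and $P=(p_\xi,p_y,p_w)$, then every element of $D\hat\Gamma(X,P,(\beta,\gamma))$ has the form

$$\Big((a,0,0)+\varphi'(X)^TP,\ \ (0,v,0)+\varphi(X)+E\gamma,\ \ (c,E^TP)\Big)$$

with $(a,v,c)\in D\Gamma(\xi,p_y,\beta)$.

The *sections* of $D$ are the sets $D\Gamma(\zeta\,|\,v)=\{(a,c):(a,v,c)\in D\Gamma(\zeta)\}$.

No closedness, convexity or measurability is required. The main examples are the following.

* The Hamiltonian rule $D_H\Gamma=\partial H_\Gamma$, and the rule $\partial_{x,p}H_\Gamma\times\partial_\beta H_\Gamma$ of [21]. Both satisfy (E), because $H_{\hat\Gamma}$ is the sum of $H_\Gamma(\xi,p_y,\beta)$ and the smooth function $\langle P,\varphi(X)+E\gamma\rangle$.

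* The extended Euler–Lagrange rule, whose sections are
$$D_{EL}\Gamma(\zeta\,|\,v)=co\{(a,c):(-a,-c,p)\in N_{{\rm gph}\,\Gamma}(x,\beta,v)\}.$$
Here $N_{{\rm gph}\,\Gamma}$ is the limiting normal cone, empty off the graph. These sections are compact and convex. Condition (E) holds because subtracting $\varphi(X)+E\gamma$ from the velocity is a diffeomorphism that carries ${\rm gph}\,\hat\Gamma$ onto the product of ${\rm gph}\,\Gamma$ with a linear subspace.

Given $D$, consider all $x\in\Sigma_\beta$, absolutely continuous $p$ and $q\in L^\infty$ such that

$$(-\dot p(s),\dot x(s),q(s))\in DF_s(x(s),p(s),\beta(s))\ \text{ a.e.},\qquad -p(1)\in\partial g(x(1)). \tag{1}$$

Let $Q_D(\beta)$ be the set of these $q$. For $m=0$, let $M_D(x^0)$ be the set of the vectors $p(0)$. The estimates in question are

$$-\partial_GV(\beta)\subset Q_D(\beta), \tag{2}$$

$$-\partial V(\beta)\subset cl^*co\,Q_D(\beta), \tag{3}$$

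$$-\partial U(x^0)\subset\overline{co}\,M_D(x^0). \tag{4}$$

Theorem 2.2 and Corollary 2.1 of [21] are (2) and (3) for the product of partial gradients, under (H5).

**Theorem 2.1** *Under* (H1)–(H4), *estimates* (2), (3) *and* (4) *hold for $D=D_H$.*

Estimate (4) for $D_H$ is classical [7, 10]. Under (H5), the gradient formula (12) below gives $\partial H\subset\partial_{x,p}H\times\partial_\beta H$, so Theorem 2.1 contains the estimates of [21]. Our main result is its converse.

**Theorem 2.2** *Let $D$ be an adjoint rule on a class $\mathcal C$ closed under smooth extension, and consider the condition*

$$\partial H_\Gamma(\zeta)\subset D\Gamma(\zeta)\quad\text{for all }\zeta . \tag{5}$$

(a) *Estimate* (2) *holds for all problems in $\mathcal C$ and all $\beta$ if and only if* (5) *holds for all $\Gamma\in\mathcal C$.*

(b) *If the sections of $D$ are closed and convex, the same is true of* (3).

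(c) *If the sections of $D$ are closed and convex, then* (4) *holds for all problems in $\mathcal C$ with $m=0$ if and only if* (5) *holds for all $\Gamma\in\mathcal C$ with $m=0$.*

*In each case,* (5) *already follows from the estimate for autonomous problems with linear cost and a unique solution.*

Rockafellar's dualization theorem [19] gives $D_{EL}\Gamma\subset D_H\Gamma$ for every velocity map. Hence the Euler–Lagrange estimate is valid only on classes where it gains nothing.

**Corollary 2.1** *On a class closed under smooth extension, each of* (2) *and* (3) *holds for $D_{EL}$ if and only if $D_{EL}=D_H$ on that class.*

Theorem 2.2 rests on two exact formulas. Fix a velocity map $\Gamma$, a point $\bar\zeta=(\bar x,\bar p,\bar\beta)$, and a vector $v$ such that

$$S:=D_H\Gamma(\bar\zeta\,|\,v)\neq\emptyset .$$

For $a\in L^1([0,1],R^n)$ and $T\subset R^n\times R^m$ put

$$P_a(s)=\Big(\int_s^1a,\ \bar p,\ 0,\ 0,\ -1\Big)\in R^n\times R^n\times R^n\times R\times R,$$

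$$\mathcal Q(T)=\{(c,P_a): a\in L^1,\ c\in L^\infty,\ (a(s),c(s))\in T\text{ a.e.}\}.$$

**Theorem 2.3** (a) *There is a problem with linear cost, governed by a smooth extension of $\Gamma$ with $N=3n+2$ and $E=I$, with the following properties. At the constant perturbation $(\bar\beta,0)$ it has a unique solution, and for every adjoint rule $D$,*

$$-\partial_GV(\bar\beta,0)=\mathcal Q(S),\qquad Q_D(\bar\beta,0)\subset\mathcal Q\big(D\Gamma(\bar\zeta\,|\,v)\big).$$

(b) *Let $m=0$ and $\omega=(\bar p,0,0,-1,0)$. There is a problem with linear cost and a unique solution, governed by a smooth extension of $\Gamma$ with $N=3n+3$ and no parameter, such that for every adjoint rule $D$,*

$$-\partial U(x^0)=S\times\{\omega\},\qquad M_D(x^0)\subset\overline{co}\,D\Gamma(\bar\zeta\,|\,v)\times\{\omega\}.$$

**Remark 2.1.** Some condition like (E) is needed. Modify $D_H$ at one point $\zeta$ of one $\Gamma$ by deleting the triples with $(a,v)\ne0$. No solution of (1) is lost, since $(\dot x,\dot p)=0$ almost everywhere on a level set of $(x,p)$.

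**Remark 2.2.** We do not claim that every multiplier of every problem is a subgradient. That is false already for Lipschitz differential equations; see the example discussed in [16, §2.1]. Theorem 2.2 says that no adjoint rule can discard such spurious multipliers without also discarding true subgradients of another problem.

## 3 Application to reachable maps and bilevel dynamic problems

For the Euler–Lagrange rule the failure is visible in directional derivatives, with autonomous, semialgebraic, control affine data. The example exploits fast motion along small circles, as in Brockett's nonholonomic integrator [4].

For $y\in R^2$ and $\alpha\in R$, let $b(y,\alpha)$ be the projection of $y$ onto the disc of radius $|\alpha|$ about the origin, rotated counterclockwise through a right angle. The map $b$ is 1-Lipschitz in each variable, and $|b|=\min(|y|,|\alpha|)$. With state $x=(y,\alpha,z)\in R^4$, cost $g=z$ and $x^0=0$, consider

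$$\dot y=u,\qquad \dot\alpha=\beta,\qquad \dot z=|y|-2\langle b(y,\alpha),u\rangle,\qquad |u|\le1. \tag{6}$$

In all data of this section we replace the state by its nearest point in the cube with sides $[-5,5]$. This affects none of the trajectories used below and ensures (H1)–(H4). Hypothesis (H5) holds too, since $\beta$ enters through a separate summand. For $\beta=0$ the cost is $\int_0^1|y|$, so $x\equiv0$ is the only solution.

**Lemma 3.1** *Let $y(0)=0$, $z(0)=0$ and $\varepsilon:=|\alpha(0)|+\|\beta\|_1\le1$. Every trajectory of* (6) *satisfies*

$$z(1)\ge-\|\alpha\|_1+\int_0^1\big||y|-|\alpha|\big|\,ds, \tag{7}$$

*and some trajectory satisfies $z(1)\le-\|\alpha\|_1+5\varepsilon^2$.*

**Proof.** Inequality (7) follows from $|y|-2\min(|y|,|\alpha|)=\big||y|-|\alpha|\big|-|\alpha|$.

For the second assertion we may assume $\varepsilon>0$. Extend $\alpha$ by zero to $s<0$, and let $\mu(s)$ be its variation on $[s-\varepsilon,s]$. Then $\mu\le\varepsilon$ and $\int_0^1\mu\le\varepsilon^2$. The average $r(s)=\varepsilon^{-1}\int_{s-\varepsilon}^s|\alpha|$ satisfies

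$$r(0)=0,\qquad 0\le r\le\varepsilon,\qquad |\dot r|\le\mu/\varepsilon\le1,\qquad \big|r-|\alpha|\big|\le\mu .$$

Take $y=r(\cos\theta,\sin\theta)$ with $\dot\theta=(1-|\dot r|)/(r+\varepsilon^2)$. Then $|\dot y|\le|\dot r|+r\dot\theta\le1$, and

$$0\le r(1-r\dot\theta)\le r|\dot r|+\varepsilon^2\le\mu+\varepsilon^2 .$$

Therefore

$$\dot z=\big|r-|\alpha|\big|-|\alpha|+2\min(r,|\alpha|)(1-r\dot\theta)\le-|\alpha|+3\mu+2\varepsilon^2 .$$

Integration completes the proof. ∎

Let $e_\alpha$ be the unit vector of the $\alpha$-axis.

**Theorem 3.1** *For* (6) *with the constant perturbation $\beta\equiv t$,*

$$V(t)=-|t|/2+O(t^2),\qquad\text{whereas}\qquad Q_{D_{EL}}(0)\subset\{0\}.$$

*For* (6) *with the parameter removed, so that $\dot\alpha=0$,*

$$U(te_\alpha)=-|t|+O(t^2),\qquad\text{whereas}\qquad M_{D_{EL}}(0)\subset e_\alpha^\perp .$$

*In particular* (2), (3) *and* (4) *all fail for $D_{EL}$.*

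**Proof.** The expansions follow from Lemma 3.1. Let $(-a,-c,p)$ be a Fréchet normal to the graph at a point with control $u$. Changing $\alpha$ by $t$, with $u$ fixed, changes $\dot z$ by at most $2|u||t|$. Hence $|a_\alpha|\le2|p_z||u|$. Varying $\beta$ gives $c=p_\alpha$.

Along the solution $u=0$, so all limiting normals satisfy $a_\alpha=0$ and $c=p_\alpha$. These relations survive convexification. Since $p_\alpha(1)=0$, (1) gives $p_\alpha\equiv0$ and $q=0$. The same argument gives $p_\alpha\equiv0$ when there is no parameter.

Estimate (2) or (3) would now force $V(t)=o(t)$, and (4) would force $U(te_\alpha)=o(t)$. ∎

**Remark 3.1.** The relations $a_\alpha=0$ and $c=p_\alpha$ are linear, so they hold on Clarke's normal cone as well. The nonsmooth maximum principle for (6) also gives $p_\alpha\equiv0$, because the dynamics with $u=0$ do not involve $\alpha$. Relaxed controls add nothing, since (6) is affine in $u$.

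Let $\mathcal R(x^0)$ be the reachable set at time 1, and let $D^*$ denote the limiting coderivative. Pang [18, Conjecture 5.1] conjectured that Euler–Lagrange costates bound the convexified coderivative of $\mathcal R$. Even with a closed convex hull added on the right, this would require

$$\overline{co}\,D^*\mathcal R(x^0|x^1)(\nu)\subset\overline{co}\{-p(0)\}, \tag{8}$$

where $p$ ranges over the Euler–Lagrange costates with $-p(1)=\nu$ along all trajectories from $x^0$ to $x^1$.

**Corollary 3.1** *Inclusion* (8) *fails for* (6) *without parameter, at $x^0=x^1=0$ and $\nu=\nabla g$.*

**Proof.** The only trajectory from $0$ to $0$ is constant, so the right side of (8) lies in $e_\alpha^\perp$. Let $x_k\to0$ be points of differentiability of $U$, and let $x_k^1$ be corresponding optimal endpoints. By compactness and uniqueness, $x_k^1\to0$. We have $\langle\nu,x^1\rangle\ge U(x)$ for $x^1\in\mathcal R(x)$, so $(\nabla U(x_k),-\nu)$ is a Fréchet normal to ${\rm gph}\,\mathcal R$ at $(x_k,x_k^1)$. Thus the left side of (8) contains $\partial U(0)$, which is not contained in $e_\alpha^\perp$ by Theorem 3.1. ∎

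We turn to the bilevel problem of [21]:

$$(BL)\qquad\text{minimize } f(x(1))\quad\text{subject to}\quad\beta\in L^1,\ x\in\Sigma_\beta .$$

Written for a rule $D$, the optimality conditions of [21, Theorem 3.2] ask for $\lambda\in[0,1]$, $p$ and $q$ with

$$\begin{gathered}(-\dot p,\dot x,q)\in DF_s(x,p,\beta)\ \text{ a.e.},\qquad q\in(1-\lambda)\,cl^*co\,Q_D(\beta),\\ -p(1)\in\lambda\,\partial f(x(1))+(1-\lambda)\,\partial g(x(1)).\end{gathered} \tag{9}$$

They involve $f$ only if $\lambda>0$. The usual hypothesis for obtaining $\lambda>0$ is partial calmness [20], which means that a multiple of $g(x(1))-V(\beta)$ is a local exact penalty. Adjoin two states to (6) and define the leader's cost by

$$\dot w_1=|y|-\alpha,\qquad\dot w_2=|\beta|,\qquad w(0)=0,\qquad f=w_1+5w_2^2 . \tag{10}$$

Hypotheses (H1)–(H5) still hold.

**Theorem 3.2** *For the data* (6), (10), *the pair $(x,\beta)=(0,0)$ is a local solution of* (BL) *at which the problem is partially calm. At this pair,* (9) *holds for $D_H$ with $\lambda=1/2$, but for $D_{EL}$ it forces $\lambda=0$.*

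**Proof.** By Lemma 3.1, every trajectory with $\|\beta\|_1\le1$ satisfies

$$f(x(1))+g(x(1))-V(\beta)\ge\int_0^1\Big(|y|-\alpha+\big||y|-|\alpha|\big|\Big)ds\ge0 .$$

The left side vanishes at $(0,0)$. This proves the first assertion.

For $D_{EL}$, the normal cone computation in Theorem 3.1 now gives

$$a_{w_1}=a_{w_2}=0,\qquad a_\alpha=-p_{w_1},\qquad |c-p_\alpha|\le|p_{w_2}| .$$

With the terminal condition in (9), this yields $p_{w_1}\equiv-\lambda$, $p_{w_2}\equiv0$ and $q(s)=p_\alpha(s)=\lambda(1-s)$. The case $\lambda=0$ of this calculation shows that $Q_{D_{EL}}(0)\subset\{0\}$. So (9) requires $q=0$, that is, $\lambda=0$.

For $D_H$, the Hamiltonian near $x=0$ is

$$H=|p_y-2p_zb(y,\alpha)|+p_z|y|+p_\alpha\beta+p_{w_1}(|y|-\alpha)+p_{w_2}|\beta| .$$

Fix $p$ with $p_y=0$, $p_\alpha=p_{w_2}=0$ and $p_z<0$. At points with $0<|\alpha|<|y|$ and $\beta\ne0$, the function $H$ is smooth and

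$$H_\alpha=2|p_z|\,{\rm sgn}\,\alpha-p_{w_1}.$$

At these points $H_y$ and $H_{p_y}$ are odd in $y$, and the remaining derivatives tend to zero as $(x,\beta)\to0$. Averaging over $\pm y$ and combining the two signs of $\alpha$, we get $0\in\partial H(0,p,0)$ whenever $|p_{w_1}|\le2|p_z|$.

The choice $(p_z,p_{w_1})=(-1,0)$ shows that $0\in Q_{D_H}(0)$. The choice $(-\frac12,-\frac12)$ then gives (9) with $\lambda=\frac12$ and $q=0$. ∎

## 4 Preliminaries and technical results

### 4.1 Subdifferentials

Let $V$ be Lipschitz on $L^1$. We call $q\in L^\infty$ a *Dini subgradient* of $V$ at $\beta$ if

$$\liminf_{t\downarrow0}t^{-1}\big(V(\beta+td)-V(\beta)\big)\ge\langle q,d\rangle\quad\text{for all } d\in L^1. \tag{11}$$

Part (a) of the next theorem is from [12]. Part (b) is from [2, 3], as stated in [21, Theorem 4.1]; it is needed only in the Appendix.

**Theorem 4.1** (a) *If $q_k$ is a Dini subgradient at $\beta_k$, $\beta_k\to\beta$ in norm and $q_k\to q$ weak\*, then $q\in\partial_GV(\beta)$. Moreover $\partial V=cl^*co\,\partial_GV$.*

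(b) *Every $q\in\partial_GV(\beta)$ is such a limit, where each $q_k$ is the derivative at $\beta_k$ of a local minorant of $V$. This minorant agrees with $V$ at $\beta_k$ and is differentiable there uniformly on weakly compact sets of directions.*

For a locally Lipschitz function $h$ on a Euclidean space and any null set $\mathcal N$, the gradient formula [7, Theorem 2.5.1] states that

$$\partial h(\zeta)=co\{\lim\nabla h(\zeta_i):\zeta_i\to\zeta,\ \zeta_i\notin\mathcal N\}. \tag{12}$$

Where $H_\Gamma$ is differentiable, its gradient in $p$ is the maximizing velocity. The set of maximizing velocities is convex and has closed graph, so (12) gives

$$(a,v,c)\in\partial H_\Gamma(x,p,\beta)\ \Longrightarrow\ v\in\Gamma(x,\beta),\quad\langle p,v\rangle=H_\Gamma(x,p,\beta). \tag{13}$$

### 4.2 Generalized gradients as averages along small smooth curves

**Lemma 4.1** *Let $h$ be locally Lipschitz on $R^d$, let $\rho:[0,1]\to\partial h(\bar\zeta)$ be measurable, let $k\geq 0$ be an integer and let $0<\varepsilon<1$. There is $e\in C^\infty(R,R^d)$, vanishing outside $[0,1]$, such that*

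(i) $\|e\|_{C^k}\le\varepsilon$;

(ii) *$h$ is differentiable at $\bar\zeta+e(s)$ for almost all $s\in[0,1]$;*

(iii) $\big|\int_0^t\big(\nabla h(\bar\zeta+e(s))-\rho(s)\big)ds\big|\le\varepsilon$ *for all $t\in[0,1]$.*

**Proof.** Let $K$ be a Lipschitz constant of $h$ on the unit ball about $\bar\zeta$. Let $\Omega$ be the set of points of differentiability that are Lebesgue points of $\nabla h$. Let $\Lambda$ be the set of limits of $\nabla h$ along sequences in $\Omega$ tending to $\bar\zeta$. By (12), $\partial h(\bar\zeta)=co\,\Lambda$.

Divide $[0,1]$ into intervals so short that $2K$ times the length of each is at most $\varepsilon/4$. The mean of $\rho$ on each interval is a finite convex combination of points of $\Lambda$. Subdivide the interval in the corresponding proportions. This gives finitely many intervals $I_i$ and a step function $\tilde\rho$, equal to $\rho_i\in\Lambda$ on $I_i$, with

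$$\Big|\int_0^t(\tilde\rho-\rho)\Big|\le\varepsilon/4\quad\text{for all }t.$$

Choose compact intervals $J_i\subset{\rm int}\,I_i$ with $2K\,{\rm meas}([0,1]\setminus\bigcup J_i)\le\varepsilon/4$. Choose $\theta_i\in C_c^\infty({\rm int}\,I_i)$ equal to 1 on $J_i$.

With these functions fixed, pick $\zeta_i\in\Omega$ such that $|\nabla h(\zeta_i)-\rho_i|\le\varepsilon/4$. Take the $\zeta_i$ so close to $\bar\zeta$ that $e_0=\sum_i\theta_i\,(\zeta_i-\bar\zeta)$ has $C^k$ norm at most $\varepsilon/2$.

Let $\chi\in C^\infty(R)$ be positive on $(0,1)$ and zero elsewhere, and put $e_u=e_0+\chi u$ for $u\in R^d$. For each $s\in(0,1)$, Rademacher's theorem shows that $h$ is differentiable at $\bar\zeta+e_u(s)$ for almost all $u$. By Fubini's theorem, $e_u$ satisfies (ii) for almost all $u$.

The $\zeta_i$ are Lebesgue points. By dominated convergence, the mean over $|u|\le r$ of

$$\sum_i\int_{J_i}|\nabla h(\zeta_i+\chi(s)u)-\nabla h(\zeta_i)|\,ds$$

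therefore tends to zero with $r$. So we can choose $u$ for which (i) and (ii) hold and this sum is at most $\varepsilon/4$. Adding the four errors gives (iii) for $e=e_u$. ∎

### 4.3 An auxiliary problem

Fix $\Gamma$, $\bar\zeta$ and $v$ as in Theorem 2.3, and write $h=H_\Gamma$. Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. The state is

$$X=(\xi,y,\eta,\alpha,z)\in R^n\times R^n\times R^n\times R\times R .$$

We minimize $g(X(1))=z(1)-\langle\bar p,y(1)\rangle$ subject to

$$\begin{gathered}\dot\xi=\gamma_\xi,\qquad\dot y\in\Gamma(\xi,\beta)-v+\gamma_y,\qquad\dot\eta=\gamma_\eta,\qquad\dot\alpha=\gamma_\alpha,\\ \dot z=\langle\eta,y\rangle+\psi(|y|^2-\alpha^2)+\gamma_z .\end{gathered} \tag{14}$$

When $\alpha=0$, the term $\psi$ penalizes every departure from $y=0$. When $\alpha\neq0$, it leaves $y$ free to oscillate in a small ball.

Let $W(d)$ be the value as a function of the data $d=(X(0),\beta,\gamma)\in R^{3n+2}\times L^1\times L^1$. The arcs $\xi,\eta,\alpha$ and

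$$\pi(s):=\bar p-\int_s^1\eta$$

are continuous affine functions of $d$. Put $\zeta(s)=(\xi(s),\pi(s),\beta(s))$ and

$$\Phi(d)=z(0)-\langle\pi(0),y(0)\rangle+\int_0^1\big[\gamma_z+\langle\pi,v-\gamma_y\rangle-h(\zeta)\big]ds .$$

The nominal data are $\bar d=(\bar X,\bar\beta,0)$, where $\bar X=(\bar x,0,0,0,0)$.

**Lemma 4.2** (a) *We have $W\ge\Phi$. For the data $\bar d$, the only solution is $X\equiv\bar X$.*

(b) *Suppose that $y(0)=0$, that $\gamma_y=0$, and that $h$ is differentiable at $\zeta(s)$ for almost all $s$. Suppose also that*

$$y_d(t):=\int_0^t\big(h_p(\zeta)-v\big)ds\quad\text{satisfies}\quad|y_d|\le|\alpha|\ \text{ on }[0,1].$$

*Then $W(d)=\Phi(d)$. Moreover $\Phi$ is Hadamard differentiable at $d$, with*

$$-\nabla\Phi(d)=\big(P(0),\,h_\beta(\zeta),\,P\big),\qquad P(s)=\Big(\int_s^1h_x(\zeta),\ \pi(s),\ -\int_s^1y_d,\ 0,\ -1\Big). \tag{15}$$

**Proof.** Integrating $\langle\eta,y\rangle=\langle\dot\pi,y\rangle$ by parts, we find for every trajectory

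$$g(X(1))=\Phi(d)+\int_0^1\big[h(\zeta)-\langle\pi,\dot y+v-\gamma_y\rangle\big]ds+\int_0^1\psi(|y|^2-\alpha^2)\,ds .$$

Both integrands are nonnegative, so $W\ge\Phi$. For $\bar d$, the second integral vanishes only if $y\equiv0$. By (13), this arc is admissible and also makes the first integral vanish. This proves (a).

In (b), the arc $y_d$ is admissible and makes both integrals vanish, so $W(d)=\Phi(d)$.

For bounded $p$, the function $h$ is uniformly Lipschitz in $(x,\beta)$. It is Lipschitz in $p$ with constant $C(1+|\beta|)$. Hence $\Phi$ is locally Lipschitz, and dominated convergence allows differentiation under the integral in any direction $\delta d$:

$$\begin{aligned}\delta\Phi={}&\delta z(0)-\langle\pi(0),\delta y(0)\rangle\\&+\int_0^1\big[\delta\gamma_z-\langle\pi,\delta\gamma_y\rangle-\langle h_x,\delta\xi\rangle-\langle h_\beta,\delta\beta\rangle-\langle\delta\pi,\dot y_d\rangle\big]ds .\end{aligned}$$

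Since $\delta\pi(1)=0$ and $y_d(0)=0$, we have $-\int\langle\delta\pi,\dot y_d\rangle=\int\langle\delta\eta,y_d\rangle$. Now substitute $\delta\xi(s)=\delta\xi(0)+\int_0^s\delta\gamma_\xi$ and the analogous formula for $\delta\eta$. This gives (15). Finally, for a locally Lipschitz function Gâteaux differentiability implies Hadamard differentiability. ∎

## 5 Proof of the main results

**Proof of Theorem 2.3.**

*Step 1. The problem in* (a) *and its multipliers.* Use (14) with initial state $\bar X$ and perturbation $(\beta,\gamma)$. Its drift is

$$\varphi(X)=\big(0,\,-v,\,0,\,0,\,\langle\eta,y\rangle+\psi(|y|^2-\alpha^2)\big).$$

For data near $\bar d$, all trajectories stay in a fixed ball. Multiply $\varphi$ by a smooth cutoff equal to 1 on a neighborhood of that ball. The result is a smooth extension of $\Gamma$ with the same trajectories for these data. Thus $V(\beta,\gamma)=W(\bar X,\beta,\gamma)$ near $(\bar\beta,0)$, and the nominal solution $X\equiv\bar X$ is unique.

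Let $(P,q)$ satisfy (1) along this solution, for a rule $D$. We have $\varphi'(\bar X)=0$, $\dot X=0$ and $P(1)=(0,\bar p,0,0,-1)$. So (E) gives

$$-\dot P=(a,0,0,0,0),\qquad q=(c,P),\qquad (a(s),v,c(s))\in D\Gamma(\bar x,p_y(s),\bar\beta)\ \text{ a.e.}$$

In particular $p_y\equiv\bar p$ and $P=P_a$. Therefore

$$Q_D(\bar\beta,0)\subset\mathcal Q\big(D\Gamma(\bar\zeta\,|\,v)\big).$$

Taking $D=D_H$ and using Theorem 2.1, we also obtain $-\partial_GV(\bar\beta,0)\subset\mathcal Q(S)$.

*Step 2. Every element of $\mathcal Q(S)$ is attained.* Let $(a(\cdot),c(\cdot))$ be a measurable selection of $S$, and let $\varepsilon_k\downarrow0$. Apply Lemma 4.1 to $\rho=(a,v,c)$, with the $C^2$ norm and tolerance $\varepsilon_k$. This gives curves $e_k=(e_k^x,e_k^p,e_k^\beta)$.

Let $L>0$ bound the sets $\Gamma(x,\beta)-v$ for $x\in R^n$ and $|\beta-\bar\beta|\le1$. Define

$$\alpha_k(s)=\min(Ls,\varepsilon_k),\qquad\beta_k=\bar\beta+e_k^\beta,\qquad\gamma_k=(\dot e_k^x,\,0,\,\ddot e_k^p,\,\dot\alpha_k,\,0).$$

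Then $(\beta_k,\gamma_k)\to(\bar\beta,0)$ in $L^1$. For the data $d_k=(\bar X,\beta_k,\gamma_k)$ we have $\zeta=\bar\zeta+e_k$ and $\alpha=\alpha_k$, because $e_k$ vanishes with all its derivatives at $0$ and $1$. By Lemma 4.1(iii) and the choice of $L$, we have $|y_{d_k}|\le\alpha_k$. So Lemma 4.2(b) applies.

For large $k$, the function $\Phi(\bar X,\cdot,\cdot)$ is thus a local minorant of $V$ that agrees with $V$ at $(\beta_k,\gamma_k)$. Its derivative

$$-\big(h_\beta(\bar\zeta+e_k),\,P_k\big),$$

with $P_k$ given by (15), is a Dini subgradient of $V$ there.

By Lemma 4.1(i) and (iii), $P_k\to P_a$ uniformly. The functions $h_\beta(\bar\zeta+e_k)$ are uniformly bounded and their primitives converge to that of $c$, so they converge weak\* to $c$. Theorem 4.1(a) gives $-(c,P_a)\in\partial_GV(\bar\beta,0)$. This proves (a).

*Step 3. The problem in* (b). We store a whole sequence of perturbations in one smooth vector field, so that the initial value of $\alpha$ selects among them.

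Let $m=0$. Choose a sequence $a_k\in S$ that has every point of $S$ as a cluster point. For $k\ge1$, apply Lemma 4.1 to the constant $\rho=(a_k,v)$, with the $C^{k+2}$ norm and $\varepsilon_k=4^{-k^2}$. With the resulting curves $e_k=(e_k^x,e_k^p)$ put

$$\gamma_k=(\dot e_k^x,0,\ddot e_k^p,0,0),\qquad\Theta(\tau,\alpha)=\sum_{k\ge1}\vartheta(4^k\alpha)\,\gamma_k(\tau),$$

where $\vartheta\in C_c^\infty((\frac12,2))$ equals 1 near 1. The terms have disjoint supports. For $k\ge j$, the $k$-th term has $C^j$ norm at most $C_j4^{jk-k^2}$. Hence $\Theta\in C^\infty$. Since $\Theta=0$ for $\alpha\le0$, all its derivatives vanish at $\alpha=0$.

Adjoin a state $\tau$ with $\dot\tau=1$ to (14), set $\gamma=\Theta(\tau,\alpha)$, and take $x^0=(\bar X,0)$. After a cutoff as in Step 1, this is a smooth extension of $\Gamma$ without parameter. The state $\alpha$ is constant along trajectories, so near $x^0$

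$$U(X,\tau)=W\big(X,\Theta(\tau+\cdot\,,\alpha)\big)\ge\Phi\big(X,\Theta(\tau+\cdot\,,\alpha)\big). \tag{16}$$

By Lemma 4.2(a), the only solution from $x^0$ is $s\mapsto(\bar X,s)$. The derivative of the drift vanishes along it. As in Step 1, every costate has the form $(P_a,0)$ with $a(s)\in D\Gamma(\bar\zeta\,|\,v)$ almost everywhere. This proves the inclusion for $M_D(x^0)$. Since $S$ is compact and convex, Theorem 2.1 then gives $-\partial U(x^0)\subset S\times\{\omega\}$.

*Step 4. The reverse inclusion in* (b). Let $x^k$ be $x^0$ with its $\alpha$-coordinate changed to $4^{-k}$. For this initial state $\gamma=\gamma_k$ and $\zeta=\bar\zeta+e_k$, and

$$|y_d|\le\varepsilon_k\le4^{-k}=\alpha .$$

So Lemma 4.2(b) applies, and for large $k$ equality holds in (16) at $x^k$.

The map $(X,\tau)\mapsto(X,\Theta(\tau+\cdot\,,\alpha))$ is $C^1$ into $R^{3n+2}\times L^1$, and $\Theta$ does not depend on $\alpha$ near $4^{-k}$. By the chain rule, the right side of (16) is differentiable at $x^k$, with gradient

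$$-\Big(P_k(0),\ \int_0^1\langle P_k,\dot\gamma_k\rangle\,ds\Big)=-(a_k,\omega)+O(\varepsilon_k).$$

This vector is a Fréchet subgradient of $U$ at $x^k$, and $x^k\to x^0$. Passing to limits along subsequences gives $S\times\{\omega\}\subset-\partial U(x^0)$. ∎

**Proof of Theorem 2.2.** If (5) holds, every solution of (1) for $D_H$ is a solution for $D$. The estimates then follow from Theorem 2.1.

Conversely, let $(a,v,c)\in\partial H_\Gamma(\bar\zeta)$ and put $T=D\Gamma(\bar\zeta\,|\,v)$. We must show that $(a,c)\in T$. The problems of Theorem 2.3 are in $\mathcal C$, are autonomous, and have linear cost and a unique solution. Regard $a$ and $c$ as constant functions.

(a) Theorem 2.3(a) and (2) give $(c,P_a)\in\mathcal Q(T)$. Since $P_a$ determines $a$, we get $(a,c)\in T$.

(b) Now (3) gives $(c,P_a)\in cl^*co\,\mathcal Q(T)$. The linear map

$$(c',P)\longmapsto\Big(2\int_0^1p_\xi\,ds,\ \int_0^12s\,c'(s)\,ds\Big)$$

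is weak\* continuous. It sends $(c',P_{a'})$ to the average $\int_0^12s\,(a'(s),c'(s))\,ds$. As $T$ is closed and convex, it maps $cl^*co\,\mathcal Q(T)$ into $T$. It maps $(c,P_a)$ to $(a,c)$.

(c) Theorem 2.3(b) and (4) give $a\in\overline{co}\,T=T$. ∎

## 6 Appendix

We prove Theorem 2.1 by the proximal method of [10, 14]. As in [21], the perturbation is treated as an additional control. Write $H(s,\cdot)=H_{F_s}$.

**Proof of Theorem 2.1.**

*Step 1. Reduction to proximal subgradients.* Let $-q\in\partial_GV(\beta)$. Take $\beta_k\to\beta$ and subgradients $-q_k$ as in Theorem 4.1(b). The unit ball of $L^2$ is weakly compact in $L^1$, so $-q_k$ is a Fréchet subgradient at $0$ of $V(\beta_k+\cdot)$ on $L^2$. Thus

$$d\longmapsto V(\beta_k+d)+\langle q_k,d\rangle+k^{-1}\|d\|_2$$

has a local minimum at $0$. The fuzzy sum rule [9, Theorem 1.8.3] gives a proximal subgradient of $V(\beta_k+\cdot)$ within $2/k$ of $-q_k$, at a point within $1/k$ of $0$, both in the $L^2$ norm.

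After renaming, we have $\beta_k\to\beta$ in $L^1$, $q_k\to q$ weakly in $L^2$, and constants $\sigma_k$ with

$$V(\beta_k+d)+\langle q_k,d\rangle+\sigma_k\|d\|_2^2\ge V(\beta_k). \tag{17}$$

Since $V$ is Lipschitz, we may enlarge $\sigma_k$ so that (17) holds for all $d\in L^2$.

*Step 2. Multipliers for* (17). Fix $k$, drop the index, and take $x\in\Sigma_\beta$. Consider the states $(y,z_1,z_2)$, starting at $(x^0,0,0)$, with velocity set

$$\big\{(u,\ \langle q(s),d\rangle,\ |d|^2):\ |d|\le1,\ u\in F(s,y,\beta(s)+d)\big\}.$$

This multifunction is compact valued, measurable, integrably bounded and Lipschitz in $y$. By measurable selection and (17), the arc $(x,0,0)$ minimizes $g(y(1))+z_1(1)+\sigma z_2(1)$ among its trajectories. By the Filippov–Ważewski relaxation theorem, it remains optimal when the velocity sets are convexified. The Hamiltonian is

$$\tilde H(s,y,p,\eta,\theta)=\max_{|d|\le1}\big[H(s,y,p,\beta(s)+d)+\eta\langle q(s),d\rangle+\theta|d|^2\big].$$

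Clarke's Hamiltonian necessary condition ([7]; see [21, Theorem 2.1]) provides an arc $p$ with $-p(1)\in\partial g(x(1))$ and

$$(-\dot p,\dot x,0,0)\in\partial\tilde H(s,x,p,-1,-\sigma)\quad\text{a.e.} \tag{18}$$

Fix such an $s$. Let $(y,p',\eta,\theta)$ be a point of differentiability of $\tilde H$, and let $d$ be a maximizer there. Then $\tilde H_\theta=|d|^2$. If $|d|<1$, the definition of $\tilde H$ shows that

$$(\tilde H_y,\ \tilde H_p,\ -\eta q(s)-2\theta d)$$

is a Fréchet supergradient of $H(s,\cdot)$ at $(y,p',\beta(s)+d)$. It therefore belongs to $\partial H$ at that point.

By (12), the vector in (18) is a convex combination, with positive weights, of limits of gradients of $\tilde H$. The last components of these limits are nonnegative and average to zero, so they all vanish. Hence $d\to0$ along each of the sequences involved. The first two components $(a,v)$ of each limit therefore satisfy $(a,v,q(s))\in\partial H(s,x(s),p(s),\beta(s))$. By convexity, and restoring the index,

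$$(-\dot p_k,\dot x_k,q_k)\in\partial H(s,x_k,p_k,\beta_k)\ \text{ a.e.},\qquad-p_k(1)\in\partial g(x_k(1)). \tag{19}$$

*Step 3. Passage to the limit.* By (H1) and (H3), the vectors $p_k(1)$ are bounded and $|\dot p_k|\le C|p_k|$. By (H3) and (H4), the functions $\dot x_k$ are uniformly integrable. Along a subsequence, $(x_k,p_k)\to(x,p)$ uniformly, the derivatives converge weakly in $L^1$, and $\beta_k\to\beta$ almost everywhere.

The map $\partial H(s,\cdot)$ is upper semicontinuous with compact convex values, and $\partial g$ has closed graph. Mazur's lemma therefore allows us to pass to the limit in (19). By (13), $x$ is admissible. It is optimal because $g(x(1))=\lim V(\beta_k)=V(\beta)$. This proves (2), and (3) follows from Theorem 4.1(a).

*Step 4. The initial state.* Let $m=0$. The choice of time interval played no role above, so we may start from $x^0$ at time $-1$ and use the dynamics $\dot x=\beta\in R^n$ on $[-1,0)$. The value of this problem is $U(x^0+\int_{-1}^0\beta)$.

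Suppose $x_k\to x^0$ and $\nabla U(x_k)\to\nu$. By Theorem 4.1(a), $\nu1_{[-1,0)}$ is a G-subgradient of this value at $\beta=0$. On $[-1,0)$ the Hamiltonian is $\langle p,\beta\rangle$, so (1) gives $q=p$ there. Hence (2) yields $-\nu=p(0)\in M_{D_H}(x^0)$. Formula (12) now gives (4). ∎
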